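# Diffusion limit and Fingering instability of Gradient Flow in the training of Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinitely deep Residual Network with residual terms in a Reproducing Kernel Hilbert Space can be trained by gradient flow to transport one density onto another. Linearizing the network at the identity and shrinking the kernel to a Dirac mass turns this training into a porous medium equation. We ask what the same limit does to the network itself, without linearization.

In dimension $d\ge2$, the answer is an instability. For a Sobolev kernel of width $\sigma$, training amplifies stripes of wavelength of order $\sigma$ at a rate of order $1/\sigma$, which we determine exactly. For a generic smooth target, the generated densities are unbounded in every $C^{1,\alpha}$ as $\sigma\to0$, over training times barely longer than $\sigma\log(1/\sigma)$. We also find the amount of smoothing that removes the instability. When the metrics degenerate to $H^s$, training has a smooth short-time limit for all smooth data if and only if $s\ge1/2$. The linearized dynamic has one for every $s\ge0$.

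**Keywords:** Residual Networks, Neural ODE, Normalizing Flows, Right-invariant metric, Porous medium equation, High-frequency instability

## 1 Introduction

A Residual Network of infinite depth [8] is the time-one map of an ODE $\partial_t\Phi_t=v_t\circ\Phi_t$, $\Phi_0=Id$. As a generative model, it pushes an input density $\rho_0$ forward to $\rho_1=(\Phi_1)_\#\rho_0$. Training minimizes $L(v)=\ell(\rho_1)$, where $\ell$ measures the discrepancy to a target $\rho^*$. When the residual terms $v_t$ belong to a *Reproducing Kernel Hilbert Space (RKHS)* with kernel operator $K$, the gradient flow started at the identity is [3, Section 6]:

$$
\begin{cases}
\partial_\tau v_t=-K(\rho_t\nabla I_t), & v^{\tau=0}=0,\\
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0, & \rho_{t=0}=\rho_0,\\
\partial_tI_t+v_t\cdot\nabla I_t=0, & I_1=\partial\ell(\rho_1).
\end{cases}\tag{1}
$$

Here $t\in[0,1]$ is the depth and $\tau\ge0$ is the training time. Our sign for $I$ is opposite to that of [3].

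**Linearized dynamic.** Barboni [3, Section 6.5] evaluates the motion of the output at the identity and obtains the closed equation

$$\partial_\tau\rho=\nabla\cdot\big(\rho\,K(\rho\nabla\partial\ell(\rho))\big).\tag{2}$$

He observes that a Dirac kernel and a uniform target make it a porous medium equation, and proposes (2) as a first step towards understanding (1). For the relative entropy, (2) is the mean-field limit of *Stein Variational Gradient Descent* [12, 13]. Carrillo, Skrzeczkowski and Warnett [7] proved that it converges to a local diffusion as the kernel concentrates, and singular kernels are studied in [6, 9].

These results concern a dynamic in which earlier layers are never updated. They suggest the following question, which to our knowledge has not been considered.

> *Does the training of the network itself have a diffusion limit when the kernel concentrates?*

**Rough metrics.** The theory of [3, 4] requires Lipschitz residual terms, which for $H^s$ means $s>d/2+1$. Lower orders are well studied for geodesics on diffeomorphism groups. The geodesic equation is locally well-posed for $s\ge1/2$ [5], and for $d\ge2$ the geodesic distance vanishes exactly when $s<1$ [11, 15]. We know of no corresponding result for training.

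### 1.1 Contributions

Our main contribution is a negative answer to the question in every dimension $d\ge2$. For every smooth positive input and a Baire-generic smooth target, the outputs of (1) have no uniform $C^{1,\alpha}$ bound on any interval of training times (Theorem 4.1). The cause is a fingering instability, whose exact growth rate is given by Theorem 4.2. It is an effect of depth, since it is absent from (2) (Property 2.2).

We then show that half a derivative is the exact threshold. For $s\ge1/2$, the gradient flow for the $H^s$ metric has a unique smooth short-time solution, which is the limit of the flows with admissible kernels (Theorem 3.1). For every $s<1/2$ this convergence fails for some smooth data (Corollary 4.1).

The unstable motion is an infinitesimal version of the construction by which Jerrard and Maor [11] produce short paths: squeeze into strips, slide, then expand. To pass from linear to nonlinear growth we use a high-order approximate solution and an energy estimate, a scheme due to Grenier [10]. See also [14] for high-frequency instabilities of nonlinear Cauchy problems. The main new ingredient is a sharp lower bound on the Hessian of the loss (Lemma 4.1).

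## 2 Density matching and second variation of the loss

### 2.1 Problem setting

We work on $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. The data $\rho_0,\rho^*$ belong to the set $\mathcal P$ of smooth positive probability densities, which is a Baire space for the $C^\infty$ topology. As in [3], $\ell(\rho)$ is either $\frac12\|\rho-\rho^*\|_{L^2}^2$ or the relative entropy of $\rho$ with respect to $\rho^*$. Up to an irrelevant constant,

$$\partial\ell(\rho)=g(\rho)-g(\rho^*),\qquad g(r)=r\quad\text{or}\quad g(r)=\log r .$$

**Definition 2.1 (Kernels).** *Fix $s\ge0$ and $p>d/2+3$. For $0<\sigma\le1$, let $K$ be the Fourier multiplier with symbol*

$$k(\xi)=\langle\xi\rangle^{-2s}\langle\sigma\xi\rangle^{-2p},\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2},$$

*and let $V$ be the RKHS of vector fields with norm $\|f\|_V=\|K^{-1/2}f\|_{L^2}$.*

Each $V$ embeds in $C^3$, and its norm tends to that of $H^s$ as $\sigma\to0$. For $s=0$, $K$ is a Matérn kernel of width $\sigma$ converging to the Dirac mass.

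We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\mathbb T^d)$ and $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ for its integral over $t\in[0,1]$. The scalar product and norm of $L^2([0,1],V)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We abbreviate $L^2([0,1],H^r)$ as $L^2H^r$, and call a control *smooth* if it belongs to every $L^2H^r$. Finally, $m(v)_t=\rho_t\nabla I_t$, so that $DL(v)z=\langle\!\langle m(v),z\rangle\!\rangle$.

**Property 2.1.** *For $\sigma>0$, Equation (1) has a unique global solution. It is smooth and depends continuously on $\rho^*$ in the norm $\|\cdot\|$.*

*Proof.* Since $V\hookrightarrow C^3$, the method of characteristics shows that $(v,\rho^*)\mapsto Km(v)$ is continuous, and Lipschitz in $v$ on bounded sets. The dissipation identity gives $\|v^\tau\|^2\le\tau L(0)$, so the Cauchy–Lipschitz solution is global. The map $m$ loses two derivatives and $K$ gains at least $2p$, so smoothness follows by induction. □

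### 2.2 Linearized dynamic

The following statement is included for comparison and proved in Appendix A. It is a smooth, short-time counterpart of [7].

**Property 2.2.** *Let $s\ge0$. There is $T>0$ such that the solutions of (2) starting at $\rho_0$ are bounded in every $C^j$ on $[0,T]$, uniformly in $\sigma$. For $s=0$ they converge to the solution of $\partial_\tau\rho=\nabla\cdot(\rho^2\nabla\partial\ell(\rho))$.*

### 2.3 Lagrangian expansion of the gradient

Let $\bar v$ be a smooth control, with associated $\bar\Phi,\bar\rho,\bar I,\bar m$. For a diffeomorphism $\Xi$, write $\Xi^*f=(D\Xi)^{-1}f\circ\Xi$ for the pull-back of vector fields and $\Xi_*$ for its inverse. For smooth controls $u,z$, set

$$\tilde u_t=\bar\Phi_t^*u_t,\qquad r_t[u]=-\nabla\cdot\Big(\rho_0\int_0^t\tilde u\Big),$$

$$B(u,z)=\langle\!\langle r[u],\tilde z\cdot\nabla\bar I_0\rangle\!\rangle+\langle\!\langle r[z],\tilde u\cdot\nabla\bar I_0\rangle\!\rangle .$$

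Let $\rho,I,m$ be associated with $\bar v+u$, with a smooth function $\psi$ added to the terminal condition $I_1$. Define

$$R_t=(\bar\Phi_t^{-1})_\#\rho_t-\rho_0,\qquad b_t=I_t\circ\bar\Phi_t-\bar I_0,\qquad Q_t=\int_0^tR\,\tilde u .$$

With $\mathsf j=\det D\bar\Phi_1$, we also write

$$J:=b_1=g\Big(\frac{\rho_0+R_1}{\mathsf j}\Big)-g\Big(\frac{\rho_0}{\mathsf j}\Big)+\psi\circ\bar\Phi_1,\qquad G:=\frac{g'(\rho_0/\mathsf j)}{\mathsf j}>0.\tag{3}$$

**Lemma 2.1.** *One has $R=r[u]-\nabla\cdot Q$ and*

$$\langle\!\langle m-\bar m,z\rangle\!\rangle=\langle J,r_1[z]\rangle+B(u,z)+\langle\!\langle Q,\nabla(\tilde z\cdot\nabla\bar I_0)\rangle\!\rangle+\langle\!\langle\nabla b,R\tilde z+r[z]\tilde u\rangle\!\rangle.\tag{4}$$

*Proof.* The chain rule gives $R_0=0$ and

$$\partial_tR+\nabla\cdot(R\tilde u)=-\nabla\cdot(\rho_0\tilde u),\qquad\partial_tb+\tilde u\cdot\nabla b=-\tilde u\cdot\nabla\bar I_0.\tag{5}$$

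Integrating the first equation gives the formula for $R$. After changing variables by $\bar\Phi_t$, the left side of (4) is $\langle\!\langle R\nabla\bar I_0+R\nabla b+\rho_0\nabla b,\tilde z\rangle\!\rangle$. In the first term, substitute the formula for $R$. In the last, integrate by parts in $x$ and then in $t$:

$$\langle\!\langle\rho_0\nabla b,\tilde z\rangle\!\rangle=\langle\!\langle b,\partial_tr[z]\rangle\!\rangle=\langle J,r_1[z]\rangle+\langle\!\langle\tilde u\cdot\nabla(\bar I_0+b),r[z]\rangle\!\rangle.\qquad\square$$

Taking $\psi=0$ and keeping the terms of first order in $u$ gives the Hessian:

$$D^2L(\bar v)[u,u]=\langle Gr_1[u],r_1[u]\rangle+B(u,u),\qquad|B(u,z)|\le C\|u\|_{L^2H^{1/2}}\|z\|_{L^2H^{1/2}}.\tag{6}$$

The bound is the duality between $H^{-1/2}$ and $H^{1/2}$, and $C$ is uniform on bounded sets of smooth $\bar v$. The first term of the Hessian is nonnegative and produces the diffusion. The form $B$ couples different layers and has no sign.

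## 3 Metrics of order at least one half

### 3.1 Convergence result

**Theorem 3.1 (Smooth limit).** *Let $d\ge1$, $s\ge1/2$ and $\rho_0,\rho^*\in\mathcal P$. There is $T>0$ such that Equation (1) with $K=(1-\Delta)^{-s}$ has a unique solution in $\bigcap_nC^1([0,T],L^2H^n)$. As $\sigma\to0$, the gradient flows for the kernels of Definition 2.1 converge to it in every $C([0,T],L^2H^n)$.*

**Remark 3.1.** For $s<1$ the map $v\mapsto Km(v)$ loses derivatives in the limit, so the proof must use the sign of the diffusion. Ordinary derivatives do not commute with the transport across layers, which hides this sign. We therefore differentiate along directions carried by the flow, without differentiating the directions themselves. This is in the spirit of Alinhac's good unknown [1].

### 3.2 Proof of Theorem 3.1

Set $\|v\|_n^2=\sum_{|\gamma|\le n}\|\partial^\gamma v\|^2$. Since $s\ge1/2$, this controls $\|v\|_{L^2H^{n+1/2}}^2$ uniformly in $\sigma$.

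**Lemma 3.1.** *There is $n_0$ such that, for every $n\ge n_0$, some functional $E_n$ satisfies along (1)*

$$C^{-1}\|v\|_n^2\le E_n\le C\|v\|_n^2,\qquad\frac{d}{d\tau}E_n\le C(1+E_n).$$

*The constant $C$ depends on $n$ and on a bound for $\|v\|_{n-1}$, but not on $\sigma$.*

*Proof.* Let $Z=1+\|v\|_n$ and $D_t=\partial_t+v\cdot\nabla$. Denote by $\mathcal O_r$ any term bounded by $CZ$ in $L^2H^r$.

*Part 1: the energy.* For $r>d/2+1$, the transport estimate [2, Theorem 3.14] reads

$$\sup_t\|f_t\|_{H^r}\le C_re^{C_r\int_0^1\|v_t\|_{H^r}dt}\Big(\|f_0\|_{H^r}+\int_0^1\|D_tf\|_{H^r}dt\Big).$$

Apply it forward to $D_t\log\rho=-\nabla\cdot v$ and backward to $D_tI=0$. Uniformly in $t$, the functions $\rho,\log\rho,I$ are bounded by $CZ$ in $H^{n-1/2}$ and by $C$ in $H^{n-3/2}$. In particular $m=\mathcal O_{n-3/2}$, and $\partial_\tau v$ is bounded by $C$ in $L^2H^{n-5/2}$.

Let $Y^1,\dots,Y^d$ be the columns of $Y_t=D\Phi_t\circ\Phi_t^{-1}$, so that $D_tY=Dv\,Y$. By taking $n_0$ large, we ensure that $Y$, $Y^{-1}$ and $\partial_\tau Y$ are bounded by $C$ in any prescribed $C^j$. Set

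$$Pf=D^nf[Y^{i_1},\dots,Y^{i_n}],\qquad E_n=\|v\|^2+\sum_{i_1,\dots,i_n}\|Pv\|^2 .$$

*Part 2: commuting with the kernel.* Uniformly in $\sigma$,

$$|k(\xi')/k(\xi)-1|\le C\langle\xi-\xi'\rangle^{2s+2p+1}\langle\xi'\rangle^{-1}.$$

For $|\xi-\xi'|\le\langle\xi'\rangle/2$ this follows from $|\nabla\log k|\le C/\langle\xi\rangle$, and otherwise from Peetre's inequality. Young's inequality for Fourier series then gives, for a smooth coefficient $c$,

$$\|cf\|_V\le C_c\|f\|_V,\qquad|([c,K]f,f')_V|\le C_c\|f\|_{H^{-3/2}}\|f'\|_{H^{1/2}},$$

where $C_c$ involves a number of derivatives of $c$ independent of $n$. The first bound gives $E_n\asymp\|v\|_n^2$ and $Pv=\mathcal O_{1/2}$. Together, the two bounds give

$$\frac12\frac d{d\tau}\|Pv\|^2=((\partial_\tau P)v,Pv)-(PKm,Pv)=-\langle\!\langle Pm,Pv\rangle\!\rangle+O(Z^2).$$

Also $\frac d{d\tau}\|v\|^2=O(Z)$. It remains to prove $\langle\!\langle Pm,Pv\rangle\!\rangle\ge-CZ^2$.

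*Part 3: the sign.* In $D_tPf-PD_tf$, the terms containing $Dv\,D^nf$ cancel because $D_tY=Dv\,Y$. The remaining terms contain $D^jv\,D^{n+1-j}f$ with $2\le j\le n$. For $f=I$ or $\log\rho$, the factor of higher order is controlled in $H^{1/2}$ by $CZ$ and the other in $C^1$ by $C$. Hence

$$D_tPI=\mathcal O_{1/2},\qquad\rho\,D_tP\log\rho=-\nabla\cdot(\rho Pv)+\mathcal O_{1/2}.$$

Similarly $Pm=\rho\nabla PI+\mathcal O_{-1/2}$, while $PI$ and $P\log\rho$ are $\mathcal O_{-1/2}$. Using $\frac d{dt}\int\rho f=\int\rho D_tf$, we obtain

$$\langle\!\langle Pm,Pv\rangle\!\rangle=\langle\!\langle\rho PI,D_tP\log\rho\rangle\!\rangle+O(Z^2)=\big[\langle\rho PI,P\log\rho\rangle\big]_{t=0}^{t=1}+O(Z^2).$$

The term at $t=0$ is $O(Z)$ because $\rho_0$ is smooth. At $t=1$, the chain rule gives $PI_1=\rho_1g'(\rho_1)P\log\rho_1$ up to a term of size $CZ$ in $H^{1/2}$. Since $g'>0$, the term at $t=1$ is at least $-CZ^2$. □

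*Proof of Theorem 3.1.* As long as $\|v\|_{n_0}\le1$, Lemma 3.1 gives $\|v\|_{n_0}^2\le C(e^{C\tau}-1)$. Thus $\|v\|_{n_0}\le1$ on an interval $[0,T]$ independent of $\sigma$. Induction on $n$ and Grönwall's lemma bound every $\|v\|_n$ on the same interval.

The flow $v_\sigma$ therefore solves the limit equation up to an error $O(\sigma^2)$ in $L^2H^s$. Integrating (6) along a segment gives

$$\langle\!\langle m(v)-m(v'),v-v'\rangle\!\rangle\ge-C\|v-v'\|_{L^2H^s}^2 .$$

By Grönwall's lemma, $\|v_\sigma-v_{\sigma'}\|_{L^2H^s}\le C(\sigma^2+\sigma'^2)$ on $[0,T]$. Interpolation gives convergence in every $L^2H^n$, and the limit solves the equation. The same inequality gives uniqueness. □

## 4 Metrics of order below one half: the fingering instability

In this section $d\ge2$ and $0\le s<1/2$. Set

$$m^0=\rho_0\nabla\partial\ell(\rho_0),\qquad M=\max|m^0|,\qquad\kappa=\max_{\xi\in\mathbb R^d}\langle\xi\rangle k(\xi),\qquad\Lambda=\frac{M\kappa}{\pi}.$$

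Then $M>0$ whenever $\rho^*\ne\rho_0$. As $\sigma\to0$, we have $\kappa\asymp\sigma^{2s-1}$, and the maximum is attained at a radius $|\xi|=N\asymp1/\sigma$.

### 4.1 Instability results

**Definition 4.1 (Targets).**

◇ *If $s=0$, the input $\rho_0\in\mathcal P$ is arbitrary and $\mathcal U=\mathcal P\setminus\{\rho_0\}$.*

◇ *If $0<s<1/2$, the input is uniform. The set $\mathcal U$ consists of the targets invariant under $(x_1,x')\mapsto(x_1,-x')$ for which all maximum points of $|m^0|^2$ are nondegenerate and lie on the axis $x'=0$.*

In the second case $\mathcal U$ is $C^3$-open among invariant targets. Indeed, a nondegenerate maximum persists as a locally unique critical point, which the symmetry must fix. The set is nonempty: take $g(\rho^*)=c_0+c\sin x_1\exp(\frac1d\sum_{j\ge2}\cos x_j)$, with $c\neq0$ small and $c_0$ fixing the mass. In both cases $\mathcal U$ is a nonempty Baire space.

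**Theorem 4.1 (Breakdown of the limit).** *Let $2s<\alpha<1$ and $T_\sigma=\omega(\sigma)\,\sigma^{1-2s}\log(1/\sigma)$, where $\omega$ is a positive function.*

1. *If $\omega$ is bounded, then for every $\rho^*\in\mathcal U$, $\ \sup_{\tau\le T_\sigma}\|\rho_1^\tau-\rho_0\|_{C^2}\to0$ as $\sigma\to0$.*
2. *If $\omega(\sigma)\to\infty$, however slowly, then for every $\rho^*$ in a dense $G_\delta$ subset of $\mathcal U$,*

$$\limsup_{\sigma\to0}\ \sup_{\tau\le T_\sigma}\|\rho_1^\tau\|_{C^{1,\alpha}}=+\infty .$$

Together with Theorem 3.1, this identifies the threshold.

**Corollary 4.1.** *Let $d\ge2$ and $s\ge0$. The following are equivalent: (a) $s\ge1/2$; (b) for all $\rho_0,\rho^*\in\mathcal P$ there is $T>0$ such that the outputs of (1) converge in $C([0,T],C^2)$ as $\sigma\to0$.*

Theorem 4.1 follows from a quantitative statement valid at every target of $\mathcal U$. For a small smooth $\psi$, define $\rho_\psi^*\in\mathcal P$ by $g(\rho_\psi^*)=g(\rho^*)-\psi+\text{const}$. Let $v_\psi$ be the gradient flow for this target. Changing the target in this way amounts to adding $\psi$ to $I_1$.

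**Theorem 4.2 (Exact growth rate).** *Let $\rho^*\in\mathcal U$, $2s<\alpha<1$ and $a>3+d/2$. Set $\mu=\sigma^a$ and $\varepsilon=\sigma^{(\alpha-2s)/(d+4)}$. For small $\sigma$, there is $\psi_\sigma$ with $\|\psi_\sigma\|_{C^j}\le C_j\mu\sigma^{-1-j-d/2}$ for all $j$, invariant if $s>0$, such that the following hold.*

1. *As long as $\mu e^{\Lambda\tau}\le\sigma^{3+d/2}$, every $\psi$ with $\|\psi\|_{C^1}\le\mu$ satisfies $\|v_\psi^\tau-v^\tau\|\le C\mu e^{\Lambda\tau}$.*
2. *On the same interval, once $\Lambda\tau\ge1$,*
$$C^{-1}\mu e^{\Lambda\tau}\le\|v_{\psi_\sigma}^\tau-v^\tau\|\le C\mu e^{\Lambda\tau}.$$
3. *The output of $v_{\psi_\sigma}$ has $C^{1,\alpha}$ norm larger than $1/\varepsilon$ at some time $\tau\le a\Lambda^{-1}\log(1/\sigma)$.*

Since $a$ is arbitrary, the first two items identify $\Lambda$ as the largest growth rate, constant included.

**Remark 4.1 (Mechanism).** The following heuristic guides the proof. Freeze the coefficients at a point where $m^0=Me_1$, and consider

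$$u_t=\sin(\pi t)\cos(Nx_2)\,e_1+\cos(\pi t)\sin(Nx_2)\,e_2 .$$

The first layers gather the mass into stripes parallel to $e_1$. The middle layers move the dense stripes down the slope of $I$ and the depleted stripes up. The last layers undo the compression. To first order the output density is unchanged, so the diffusion does not damp this motion. To second order mass has moved downhill, and $B(u,u)=-\frac{MN}{\pi}\langle\!\langle u,u\rangle\!\rangle$.

### 4.2 Sharp lower bound on the Hessian

We fix the parameters of Theorem 4.2, take $\sigma$ small, and consider only times with $\Lambda\tau\le a\log(1/\sigma)$. Implicit constants are independent of $\sigma,\tau,t$. Thus

$$\kappa\ge\varepsilon^{-6},\qquad\tau\le\varepsilon,\qquad\varepsilon\kappa\tau=o(1).\tag{7}$$

The definition of $k$ and the Cauchy–Schwarz inequality give $\|f\|_{L^2}\le\|f\|_V$ and

$$\|f\|_{H^{1/2}}^2\le\kappa\|f\|_V^2,\qquad\|f\|_{H^1}\lesssim\sigma^{s-1}\|f\|_V,\qquad\|f\|_{C^j}\lesssim\sigma^{s-j-d/2}\|f\|_V\quad(0\le j\le3).\tag{8}$$

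Equation (1) has a formal solution $\sum_{j\ge1}\tau^jv^{(j)}$ with $v^{(1)}=-Km^0$, because the coefficient of $\tau^j$ in $m$ involves only $v^{(1)},\dots,v^{(j)}$. As $K$ is a contraction of every Sobolev space, each coefficient is bounded in $C^\infty$ uniformly in $\sigma$ and $t$. Truncating at an order $n$ leaves a residual $O(\tau^n)$ in $C^\infty$. For a fixed large $n$, we obtain a *reference trajectory* $\bar v^\tau$ with

$$\|\partial_\tau\bar v+Km(\bar v)\|\le\sigma\mu.\tag{9}$$

We use the notation of Section 2.3 around $\bar v^\tau$. All barred quantities and their $\tau$-derivatives are uniformly bounded in $C^\infty$. Since $\|f\|_V\asymp\|f\|_{H^s}+\sigma^p\|f\|_{H^{s+p}}$, the operators $\bar\Phi_t^*$ and their inverses are uniformly bounded on $V$. By (6) and (8), $|B(u,z)|\lesssim\kappa\|u\|\|z\|$.

**Lemma 4.1.** *For every smooth control $u$,*

$$B(u,u)\ge-(\Lambda+C\varepsilon\kappa)\|u\|^2-C\kappa^{1/2}\|u\|\,\|r_1[u]\|_{H^{-1/2}}.$$

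*Proof.* Write $\rho_0\nabla\bar I_0=\bar M\mathbf n$, with $\max|\mathbf n|=1$ and $\bar M=M+O(\tau)$. Set

$$f_t=\langle\nabla\rangle^{1/2}\tilde u_t,\qquad\mathcal R=\langle\nabla\rangle^{-1}\nabla\cdot\,,\qquad\theta_t=\int_0^t\mathcal Rf,\qquad\Theta(t)=\|\theta_t\|_{L^2}.$$

The operator $\mathcal R$ has norm at most one on $L^2$, and $\|\theta_t\|_{H^{-1/2}}\lesssim\|u\|$. The norm of $\bar\Phi_t^*$ is at most $1+C\tau$ on $L^2$ and on $H^1$, hence on $H^{1/2}$. Therefore $\langle\!\langle f,f\rangle\!\rangle\le(1+C\tau)\kappa\|u\|^2$.

We have $r_t[u]=-\rho_0\langle\nabla\rangle^{1/2}\theta_t-\nabla\rho_0\cdot\int_0^t\tilde u$. Since $[\langle\nabla\rangle^{1/2},\mathbf n]$ has order $-1/2$, it follows that

$$B(u,u)=-2\bar M\langle\!\langle\theta\mathbf n,f\rangle\!\rangle+O(\|u\|^2),\qquad\Theta(1)\lesssim\|r_1[u]\|_{H^{-1/2}}+\|u\|.\tag{10}$$

The symmetric part of $\theta\mapsto\mathcal R(\theta\mathbf n)$ is $\frac12\sum_j[\langle\nabla\rangle^{-1}\partial_j,\mathbf n_j]$, which has order $-1$. Pairing the identity $\partial_t\theta=\mathcal R(f-\pi\theta\mathbf n)+\pi\mathcal R(\theta\mathbf n)$ with $\theta$ thus gives, for almost every $t$,

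$$|\Theta'(t)|\le\|f_t-\pi\theta_t\mathbf n\|_{L^2}+C\|u\|.$$

The function $\Theta(t)-t\Theta(1)$ vanishes at both ends of $[0,1]$. By Wirtinger's inequality,

$$\pi\|\theta\|_{L^2L^2}\le\|f-\pi\theta\mathbf n\|_{L^2L^2}+C(\|u\|+\Theta(1)).$$

Every term here is $O(\kappa^{1/2}\|u\|)$. Square this inequality and expand the right side using $|\mathbf n|\le1$. The terms $\pi^2\|\theta\|_{L^2L^2}^2$ cancel, leaving

$$2\pi\langle\!\langle\theta\mathbf n,f\rangle\!\rangle\le\langle\!\langle f,f\rangle\!\rangle+C\kappa^{1/2}\|u\|(\|u\|+\Theta(1)).$$

We conclude with (10) and (7). □

### 4.3 Wave packets

Choose local orthonormal coordinates centered at a maximum point of $|m^0|$, with $m^0(0)=Me_1$. When $s>0$, the symmetry makes $m^0(0)$ parallel to the axis, so we only translate and possibly reverse $x_1$. Set

$$h=\frac{\sigma}{\varepsilon^2},\qquad h_1=\frac{\sigma^{1-2s}}{\varepsilon^2},\qquad\Omega=[-h_1,h_1]\times[-h,h]^{d-1},\qquad c_\sigma=\sigma^s|\Omega|^{-1/2}.$$

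Note that $h\le h_1\le\varepsilon$. We use two classes of scalar or vector functions.

◇ $f\in\mathcal S(\lambda)$ if $|\partial^\gamma f|\le C_\gamma\lambda h_1^{-\gamma_1}h^{-|\gamma'|}$ on $\Omega$ for all $\gamma=(\gamma_1,\gamma')$.

◇ $\zeta\in\mathcal W(\lambda)$ if $\zeta=\operatorname{Re}(fe^{iNx_2})$, with $f\in\mathcal S(\lambda c_\sigma)$ smooth and supported in $\Omega$.

A uniformly smooth $f$ satisfies $f-f(0)\in\mathcal S(h_1)$. Multiplication by $\mathcal S(\lambda')$ maps $\mathcal W(\lambda)$ into $\mathcal W(\lambda\lambda')$, and differentiation maps it into $\mathcal W(N\lambda)$.

Let $\zeta\in\mathcal W(1)$, so that $\|\zeta\|_{L^2}\lesssim\sigma^s$. Since $\varepsilon Nh\asymp1/\varepsilon$, repeated integration by parts shows that frequencies outside the balls $|\xi\mp Ne_2|\le\varepsilon N$ contribute $O(\sigma^\infty)$ to every Sobolev norm of $\zeta$. In these balls, $Nk(\xi)=(1+O(\varepsilon))\kappa$. Hence

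$$\|\zeta\|_V\lesssim1,\qquad\|NK\zeta-\kappa\zeta\|_V\lesssim\varepsilon\kappa.\tag{11}$$

The reference trajectory moves points by many wavelengths. The next lemma says that this is harmless, because the motion is along the stripes.

**Lemma 4.2.** *Let $\Xi=\bar\Phi_t$ or $\bar\Phi_t\circ\bar\Phi_1^{-1}$. For vector fields $\zeta\in\mathcal W(1)$ and $f\in V$,*

$$\|(\partial_\tau\Xi_*)\zeta\|_V\lesssim\varepsilon^2\kappa,\qquad\|\Xi_*\zeta-\zeta\|_V\lesssim\varepsilon,\qquad N\langle\Xi^*f,\zeta\rangle=\kappa(f,\zeta)_V+O(\varepsilon\kappa\|f\|_V).$$

*Proof.* The field $A=(D\Xi)^{-1}\partial_\tau\Xi$ is uniformly smooth. We claim that $A'=(A_2,\dots,A_d)$ belongs to $\mathcal S(h)$.

If $s=0$, then $A$ equals $-tm^0$ or $(1-t)m^0$, up to $O(\tau+\sigma^2)$ in $C^\infty$. The claim follows from $m^0(0)=Me_1$ and $\tau+\sigma^2\le h=h_1$. If $s>0$, then $\bar v$ commutes with the symmetry. So $A'$ and all its $x_1$-derivatives vanish on the axis, and the claim follows again.

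Consequently $A\cdot\nabla\zeta\in\mathcal W(h_1^{-1}+Nh)\subset\mathcal W(\varepsilon^2\kappa)$. With $[A,\zeta]=A\cdot\nabla\zeta-\zeta\cdot\nabla A$, we have

$$(\partial_\tau\Xi_*)\zeta=-\Xi_*[A,\zeta],\qquad\partial_\tau\langle\Xi^*f,\zeta\rangle=-\langle\Xi^*f,\ A\cdot\nabla\zeta+(\nabla\cdot A)\zeta+DA^\top\zeta\rangle .$$

By (11), the first expression is $O(\varepsilon^2\kappa)$ in $V$ and the second is $O(\varepsilon^2\kappa^2N^{-1}\|f\|_V)$. Integrate from $\tau=0$, where $\Xi=Id$, and use (7) and (11). □

Fix a nonzero $\chi_0\in C_c^\infty((-1,1)^d)$, even in $x'$, and let $\chi(x)=c_\sigma\chi_0(x_1/h_1,x'/h)$. Define

$$\beta=\chi\cos(Nx_2),\qquad\eta_1=\frac{\rho_0(0)}{N\rho_0}(e_1\partial_2-e_2\partial_1)\big(\chi\sin(Nx_2)\big),\qquad\eta_2=-\frac{\nabla\beta}{N}.$$

Then $\nabla\cdot(\rho_0\eta_1)=0$ exactly. Modulo $\mathcal W(\varepsilon)$, we have $\eta_1=\beta e_1$ and $\eta_2=\chi\sin(Nx_2)e_2$. In particular $\nu:=\|\eta_2\|_V^2\asymp1$. For a fixed continuous profile $\phi:[0,1]\to\mathbb R^2$, set

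$$z[\phi]_t=(\bar\Phi_t)_*\big(\phi_1(t)\eta_1+\phi_2(t)\eta_2\big),\qquad\Gamma\phi(t)=\Big(\int_0^t\phi_2,\ \int_t^1\phi_1\Big).$$

**Lemma 4.3.** *One has $\|z[\phi]\|\lesssim1$, $\|\partial_\tau z[\phi]\|\lesssim\varepsilon\kappa$ and, for every $u$,*

$$r_1[z[\phi]]=-\Big(\int_0^1\phi_2\Big)\nabla\cdot(\rho_0\eta_2),\qquad B(u,z[\phi])=-\pi\Lambda\,(u,z[\Gamma\phi])+O(\varepsilon\kappa\|u\|).$$

*Proof.* The bounds follow from (11) and Lemma 4.2, and the formula for $r_1$ from $\nabla\cdot(\rho_0\eta_1)=0$. By integration by parts and Fubini's theorem,

$$B(u,z)=\int_0^1\Big\langle\tilde u_t,\ \rho_0\nabla\Big(\nabla\bar I_0\cdot\int_t^1\tilde z\Big)+r_t[z]\nabla\bar I_0\Big\rangle dt .$$

Since $\rho_0\nabla\bar I_0-Me_1\in\mathcal S(\varepsilon)$, the following hold modulo $\mathcal W(\varepsilon N)$:

$$\rho_0\nabla(\nabla\bar I_0\cdot\eta_1)=-MN\eta_2,\qquad\rho_0\nabla(\nabla\bar I_0\cdot\eta_2)=0,\qquad\nabla\cdot(\rho_0\eta_2)\nabla\bar I_0=MN\eta_1 .$$

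So $\tilde u_t$ is paired with $-MN\big((\Gamma\phi)_1\eta_1+(\Gamma\phi)_2\eta_2+\mathcal W(\varepsilon)\big)$. Apply Lemma 4.2 and $M\kappa=\pi\Lambda$. □

The diffusion quickly compensates for a perturbation $\psi$ of the target, and we will subtract a control $\mu y^\tau$ that describes this response. Call the pair $(\psi,y)$ *adapted* if

$$\|y\|\lesssim1,\quad\|\partial_\tau y\|\lesssim\kappa,\quad\|\psi\|_{C^1}\lesssim\sigma,\quad\|\psi\circ\bar\Phi_1+\mu Gr_1[y]\|_{L^2}+\|\psi^2\|_{L^2}\lesssim\mu.\tag{12}$$

If $\|\psi\|_{C^1}\le\mu$, then $(\psi,0)$ is adapted.

**Lemma 4.4.** *The pair*

$$\psi_\sigma=\mu\,g'(\rho_0)\nabla\cdot(\rho_0\eta_2),\qquad y_t=(\bar\Phi_t\circ\bar\Phi_1^{-1})_*\Big(\frac{\rho_0g'(\rho_0)}{\bar\rho_1g'(\bar\rho_1)}\,\eta_2\Big)$$

*is adapted, and $\|y_t-\eta_2\|_V\lesssim\varepsilon$. The function $\psi_\sigma$ has the size and symmetry stated in Theorem 4.2.*

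*Proof.* The bounds on $y$ follow from Lemma 4.2. We have $\psi_\sigma\in\mathcal W(\mu N)$ and $c_\sigma\lesssim\sigma^{-d/2}$. This gives the $C^j$ bounds, as well as $\|\psi_\sigma^2\|_{L^2}\lesssim\mu^2\sigma^{-2-d/2}\le\mu$. Invariance follows from that of $\beta$. Finally, $\tilde y_t$ does not depend on $t$, and the Piola identity gives

$$\mu\,(Gr_1[y])\circ\bar\Phi_1^{-1}=-\mu\,g'(\bar\rho_1)\nabla\cdot\Big(\frac{g'(\rho_0)}{g'(\bar\rho_1)}\rho_0\eta_2\Big)=-\psi_\sigma+O(\mu|\eta_2|).\qquad\square$$

### 4.4 Nonlinear growth

**Property 4.1.** *Let $(\psi,y)$ be adapted, let $u=v_\psi-\bar v$, and let $J$ be given by (3). Assume that on $[0,T]$*

$$\|u\|\le\varepsilon\sigma^{1+d/2},\qquad\|J\|_{C^1}\le\varepsilon\sigma^s.\tag{13}$$

*Then $\|u\|\lesssim\mu e^{\Lambda\tau}$ on $[0,T]$. If $\psi=0$, this improves to $\|u\|\lesssim\sigma\mu e^{\Lambda\tau}$.*

*For the pair of Lemma 4.4, also $\|u\|\gtrsim\mu e^{\Lambda\tau}$ when $\Lambda\tau\ge1$. If moreover $\Lambda T$ exceeds a large constant, then*

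$$\max_{[0,T]}F\gtrsim\kappa\mu e^{\Lambda T},\qquad\text{where }F:=\langle\rho_0\nabla J,\eta_2\rangle.\tag{14}$$

*Proof.* Set $w=u-\mu y$ and $X=(\|w\|^2+\mu^2)^{1/2}$. Then $\|u\|\lesssim X$ and $X(0)\lesssim\mu$.

*Part 1: remainders.* By (8) and (13), $\int_0^1\|\tilde u_t\|_{C^j}dt\lesssim\varepsilon\sigma^{s+1-j}$ for $j\le2$. Integrating (5) along characteristics gives

$$\|R_t\|_\infty+\sigma\|\nabla R_t\|_\infty+\|\nabla b_t\|_\infty\lesssim\varepsilon\sigma^s .$$

Hence $\|Q_t\|_{L^2}+\sigma\|Q_t\|_{H^1}\lesssim\varepsilon\sigma^s\|u\|$. By interpolation, (8) and $R=r[u]-\nabla\cdot Q$,

$$\|Q_t\|_{H^{1/2}}\lesssim\varepsilon\kappa^{1/2}\|u\|,\qquad\|r_t[z]\|_{L^2}\lesssim\sigma^{s-1}\|z\|,\qquad\|R_t\|_{L^2}\lesssim\sigma^{s-1}\|u\|.$$

The last two terms of (4) are therefore $O(\varepsilon\kappa\|u\|\|z\|)$. With (9), we obtain for every smooth $z$

$$(\partial_\tau u,z)=-\langle J,r_1[z]\rangle-B(u,z)+O(\varepsilon\kappa X\|z\|).\tag{15}$$

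*Part 2: the diffusion.* At each point, let $R^\circ$ be the value of $R_1$ for which $J$ in (3) vanishes. Then $R^\circ=-(\psi\circ\bar\Phi_1)/G+O(\psi^2\circ\bar\Phi_1)$. The mean value theorem gives $R_1-R^\circ=\vartheta J$ for a positive function $\vartheta\asymp1$. By (12), the function $q=R^\circ-\mu r_1[y]$ satisfies $\|q\|_{L^2}\lesssim\mu$, and

$$r_1[w]=\vartheta J+q+\nabla\cdot Q_1 .$$

Since $|\langle\nabla J,Q_1\rangle|\le\|\nabla J\|_\infty\int_0^1\|R_t\|_{L^2}\|\tilde u_t\|_{L^2}dt\lesssim\varepsilon\kappa X^2$, there is $c>0$ such that

$$\langle J,r_1[w]\rangle\ge2c\|J\|_{L^2}^2-C\varepsilon\kappa X^2.\tag{16}$$

The function $\vartheta J+q$ is $O(\|J\|_{L^2}+\mu)$ in $L^2$. It equals $r_1[w]-\nabla\cdot Q_1$, so it is $O(X)$ in $H^{-1}$. By interpolation, its $H^{-1/2}$ norm is at most $C\kappa^{-1/4}(\|J\|_{L^2}+\kappa^{1/2}X)$. Using (7) and the bound on $Q_1$ in $H^{1/2}$, we get

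$$\kappa^{1/2}\|r_1[w]\|_{H^{-1/2}}\lesssim\mathcal E,\qquad\mathcal E:=\varepsilon\kappa X+\varepsilon\kappa^{1/2}\|J\|_{L^2}.\tag{17}$$

*Part 3: upper bound.* Take $z=w$ in (15). The terms $\mu B(y,w)$ and $\mu(\partial_\tau y,w)$ are $O(\kappa\mu X)$. Lemma 4.1 and (17) give $-B(w,w)\le\Lambda X^2+CX\mathcal E$. With (16) and Young's inequality,

$$XX'+c\|J\|_{L^2}^2\le(\Lambda+C\varepsilon\kappa)X^2+C\kappa\mu X .$$

Since $\varepsilon\kappa\tau=o(1)$ and $\Lambda\asymp\kappa$, Grönwall's lemma gives $X\lesssim\mu e^{\Lambda\tau}$. When $\psi=0$, we take $y=0$, and (9) allows the same argument with $\sigma\mu$ in place of $\mu$.

Multiplying the last inequality by $e^{-2\Lambda\tau}$ and integrating gives $\int_0^Te^{-2\Lambda\tau}\|J\|_{L^2}^2d\tau\lesssim\mu^2$. Therefore

$$\int_0^Te^{-\Lambda\tau}\mathcal E\,d\tau\lesssim\mu\big(\varepsilon\kappa T+\varepsilon(\kappa T)^{1/2}\big)=o(\mu).\tag{18}$$

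*Part 4: lower bound.* Take the pair of Lemma 4.4 and the three profiles

$$\phi^0=(0,1),\qquad\phi^1=(\sin\pi t,\cos\pi t),\qquad\phi^2=(t\cos\pi t,-t\sin\pi t).$$

Direct integration gives

$$\pi\Gamma\phi^1=\phi^1+\phi^0,\qquad\pi\Gamma\phi^2=\phi^2-\frac{\phi^1+\phi^0}{\pi},\qquad\int_0^1\phi_2^1=0,\qquad\int_0^1\phi_2^2=-\frac1\pi .$$

Let $U_i=(u,z[\phi^i])$. By (15) and Lemma 4.3,

$$U_1'=\Lambda(U_1+U_0)+O(\mathcal E),\qquad U_2'=\Lambda U_2+\frac{F-\Lambda(U_1+U_0)}{\pi}+O(\mathcal E).\tag{19}$$

We next compute $U_0$. Since $N\eta_2=-\rho_0\nabla(\beta/\rho_0)+\mathcal W(1)$, Lemma 4.2 gives

$$\kappa\,(w,z[\phi^0])=N\Big\langle\int_0^1\tilde w,\eta_2\Big\rangle+O(\varepsilon\kappa X)=-\langle r_1[w],\beta/\rho_0\rangle+O(\varepsilon\kappa X).$$

This is $O(\mathcal E)$ by (17), because $\|\beta/\rho_0\|_{H^{1/2}}\lesssim\kappa^{1/2}$. Also $(y,z[\phi^0])=\nu+O(\varepsilon)$. Thus $\Lambda U_0=\Lambda\mu\nu+O(\mathcal E)$. As $U_1(0)=0$, Equations (18) and (19) give

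$$U_1+\mu\nu=\mu\nu e^{\Lambda\tau}(1+o(1)).$$

Since $|U_1|\lesssim\|u\|$, this proves the lower bound on $\|u\|$.

*Part 5: trace on the output.* The second equation of (19) now reads

$$\pi\,(e^{-\Lambda\tau}U_2)'=e^{-\Lambda\tau}F-\Lambda\mu\nu(1+o(1))+O(e^{-\Lambda\tau}\mathcal E).$$

By Part 3, $|e^{-\Lambda\tau}U_2|\lesssim\mu$. Integrating over $[T-\lambda/\Lambda,T]$ and using (18) yields $\int e^{-\Lambda\tau}F\,d\tau\ge\mu(\lambda\nu/2-C)$. For a large constant $\lambda$ the right side is at least $\mu$. Hence $\max F\ge\lambda^{-1}e^{-\lambda}\Lambda\mu e^{\Lambda T}$, which is (14). □

### 4.5 Proof of Theorems 4.2 and 4.1

*Proof of Theorem 4.2.* For an adapted pair, (13) holds strictly at $\tau=0$, where $u=0$ and $J=\psi$. Suppose it holds up to a time with $\mu e^{\Lambda\tau}\le\sigma^{3+d/2}$. Property 4.1 and (8) give $\|u\|\lesssim\sigma^{3+d/2}$ and $\int_0^1\|\tilde u_t\|_{C^2}dt\lesssim\sigma$. Then $\|J\|_{C^1}\lesssim\sigma$ by (5) and (3). Both bounds strictly improve (13). By continuity, (13) holds on the whole interval of item 1. In particular, for $\psi=0$,

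$$\|v-\bar v\|\lesssim\sigma\mu e^{\Lambda\tau}.\tag{20}$$

Items 1 and 2 follow from Property 4.1, (20) and the triangle inequality.

For item 3, take $\psi=\psi_\sigma$ and define $T$ by $\mu e^{\Lambda T}=\varepsilon^2\sigma^{1+d/2}$. Then $\Lambda T\to\infty$ and $\Lambda T\le a\log(1/\sigma)$. Suppose that $\|\rho_1\|_{C^{1,\alpha}}\le1/\varepsilon$ on $[0,T]$, so that $\|R_1\|_{C^{1,\alpha}}\lesssim1/\varepsilon$.

As long as (13) holds, Property 4.1 gives $\|u\|\lesssim\varepsilon^2\sigma^{1+d/2}$, and (5) gives $\|R_1\|_{H^{-1}}\lesssim\|u\|$. Mollifying at the scale $\sigma^{1/2}$, we find

$$\|R_1\|_{C^1}\lesssim\sigma^{\alpha/2}\|R_1\|_{C^{1,\alpha}}+\sigma^{-1-d/4}\|R_1\|_{H^{-1}}\lesssim\frac{\sigma^{\alpha/2}}{\varepsilon}+\sigma^{d/4}\lesssim\varepsilon^2\sigma^s .$$

The last step uses $\sigma^{d/4}\le\sigma^{\alpha/2}=\sigma^s\varepsilon^{(d+4)/2}\le\sigma^s\varepsilon^3$. By (3), $\|J\|_{C^1}\lesssim\varepsilon^2\sigma^s$. So (13) is again strictly improved, and it holds on all of $[0,T]$. Since $\|\psi_\sigma\|_{C^2}\lesssim1$, Equation (3) also gives $\|J\|_{C^{1,\alpha}}\lesssim1/\varepsilon$.

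Because $\eta_2=-\nabla\beta/N$, every vector field $f$ satisfies

$$|\langle f,\eta_2\rangle|\lesssim c_\sigma|\Omega|\min(\|f\|_\infty,\ \sigma\|f\|_{C^1}).$$

Mollifying at the scale $\sigma$ gives $|\langle f,\eta_2\rangle|\lesssim c_\sigma|\Omega|\sigma^\alpha\|f\|_{C^\alpha}$. Here $c_\sigma|\Omega|\asymp\sigma^{d/2}\varepsilon^{-d}$. Taking $f=\rho_0\nabla J$ and comparing with (14), we obtain

$$\kappa\,\varepsilon^2\sigma^{1+d/2}\lesssim\sigma^{\alpha+d/2}\varepsilon^{-d-1}.$$

This says $\varepsilon^{d+3}\lesssim\sigma^{\alpha-2s}=\varepsilon^{d+4}$, which is false for small $\sigma$. □

*Proof of Theorem 4.1.* If $\omega$ is bounded, choose $a$ so large that $\mu e^{\Lambda T_\sigma}\le\sigma^{3+d/2}$. By (20) and (8), $\int_0^1\|v_t\|_{C^3}dt\lesssim T_\sigma+\sigma$ for $\tau\le T_\sigma$. This proves item 1.

Suppose now that $\omega\to\infty$. Let $\mathcal F_n$ be the set of targets in $\mathcal U$ such that $\|\rho_1^\tau\|_{C^{1,\alpha}}\le n$ for all $\sigma\le1/n$ and $\tau\le T_\sigma$. It is closed by Property 2.1. Any neighborhood of a target $\rho^*\in\mathcal U$ contains a relative $C^j$ ball for some $j\ge3$. Apply Theorem 4.2 with $a>j+3+d/2$. For small $\sigma$, the target $\rho_{\psi_\sigma}^*$ lies in this ball, and by item 3 it lies outside $\mathcal F_n$. Thus every $\mathcal F_n$ has empty interior, and Baire's theorem gives item 2. □

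## 5 Conclusion

We studied the training of an infinitely deep Residual Network on densities as its kernel degenerates. The Hessian of the loss splits into a nonnegative part, responsible for the diffusion seen in the linearized dynamic, and a coupling between layers that is bounded in $H^{1/2}$. A metric of order $s\ge1/2$ controls this coupling, and training then has a smooth limit. Below this order and in dimension at least two, the coupling drives a fingering instability with rate $M\kappa/\pi$, and the classical limit fails.

**Open questions and further work.**

◇ *After the instability.* Our results exclude convergence in $C^{1,\alpha}$. They do not describe weak limits of the output, nor whether the fingers change the decay of the loss at leading order.

◇ *Remaining cases.* The unstable mode needs a direction transverse to the force, so $d=1$ with $s<1/2$ is open. For $0<s<1/2$ we used a symmetry to keep the stripes aligned with the motion. We do not know whether the breakdown is generic without it.

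## Appendices

### A Proof of Property 2.2

Write $I=g(\rho)-g(\rho^*)$, $m=\rho\nabla I$ and $w=Km$. For fixed $\sigma$, Equation (2) is a continuity equation whose velocity is smoother than $\rho$, so Picard iteration gives a local smooth positive solution. It satisfies

$$\partial_\tau I=\rho g'(\rho)\nabla\cdot w+w\cdot\nabla\big(I+g(\rho^*)\big).$$

Let $n\ge n_1>d/2+2$ be integers and set $Z=1+\|I\|_{H^n}$. The constants below depend on $n$, $\|I\|_{H^{n_1}}$ and $\min\rho$, but not on $\sigma$. For $|\gamma|\le n$, the Moser product and commutator estimates give

$$\partial_\tau\partial^\gamma I=\rho g'(\rho)\nabla\cdot\partial^\gamma w+w\cdot\nabla\partial^\gamma I+O_{L^2}(Z+\|w\|_{H^n}),\qquad\rho\nabla\partial^\gamma I=\partial^\gamma m+O_{L^2}(Z).$$

Multiply the first identity by $\partial^\gamma I/g'(\rho)$ and integrate by parts. Since $0<k\le1$, we have $\langle\partial^\gamma m,\partial^\gamma w\rangle\ge\|\partial^\gamma w\|_{L^2}^2$. Hence

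$$\frac d{d\tau}\sum_{|\gamma|\le n}\int\frac{|\partial^\gamma I|^2}{g'(\rho)}\le-c\|w\|_{H^n}^2+CZ(Z+\|w\|_{H^n})\le C'Z^2 .$$

Also $\|\partial_\tau\rho\|_\infty\le C$. The case $n=n_1$ gives an existence time and a positive lower bound on $\rho$, both independent of $\sigma$. Grönwall's lemma gives the higher bounds on the same interval. For $s=0$, the Arzelà–Ascoli theorem provides limit points. Each is a smooth positive solution of the same uniformly parabolic Cauchy problem, so they coincide. □
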